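# MISC: Minimization by Incremental Stochastic Certificates, with a Near-Optimal $d^{1/4}\epsilon^{-7/2}$ Rate for Weakly Convex Lipschitz Losses in Moderate Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the constrained minimization, in dimension $d$, of an expectation of nonconvex and nonsmooth losses, each $G$-Lipschitz and $L$-weakly convex. Weak convexity holds whenever a loss has convex surrogates with an $L$-smooth error, as in incremental majorization-minimization. With initial gap $\Delta$, the best known general bound for finding an $\epsilon$-stationary point is $O(L\Delta G^2\epsilon^{-4})$ subgradient evaluations. We give a method that evaluates each Monte Carlo draw at most twice and needs
$$\tilde O\Big(\frac{G^2}{\epsilon^2}+\frac{L\Delta\,G^{3/2}\,\min\{d,G^2/\epsilon^2\}^{1/4}}{\epsilon^{7/2}}\Big)$$
evaluations, including all those spent on subproblems. Arithmetic is not charged. We prove a matching lower bound, up to logarithmic factors, for all randomized algorithms, whenever $d$ and $L\Delta/\epsilon^2$ exceed fixed powers of $\log(G/\epsilon)$ and $L\Delta\le G^2$. Thus variance reduction is possible without smoothness when $d\ll G^2/\epsilon^2$, and its optimal exponent is $7/2$, as opposed to $3$ for smooth losses.

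## 1 Introduction

We consider the constrained problem
$$\min_{\theta\in\Theta}\ \mathcal L(\theta):=\mathbb E[f(\theta;\xi)],\tag{1}$$
where $\Theta\subseteq\mathbb R^d$ is closed and convex with nonempty interior, and $f(\cdot;\xi)$ is nonconvex and nonsmooth. The variable $\xi$ may be a data index, a Monte Carlo draw, or both.

Majorization-minimization treats (1) through convex surrogates. The MISO method (Mairal, 2015) stores one surrogate per component, refreshes one at a time, and minimizes their sum. MISSO (Karimi et al., 2022) allows these surrogates to be Monte Carlo averages. The review discussion of MISSO raised two questions. Can such a method beat the $\epsilon^{-4}$ cost of naive gradient estimation, with linear dependence on $L$? Does any gain survive once the minimization of the aggregate surrogate is paid for? We address both by counting every evaluation of a single sampled loss.

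For weakly convex losses, Davis and Drusvyatskiy (2019) and Davis and Grimmer (2019) obtain the rate $\epsilon^{-4}$. Dimension-free lower bounds for weakly convex functions were recently given by Li and Pan (2026) and Liu (2026). For mean-squared smooth losses, variance reduction gives $\epsilon^{-3}$ (Fang et al., 2018; Zhou et al., 2018), which is optimal in high dimension (Arjevani et al., 2023). Those methods need the gradients of a sample at nearby points to be close, which fails for nonsmooth losses. Uniform laws for subdifferentials (Davis and Drusvyatskiy, 2022) bound the number of draws in terms of $d$, but not the cost of minimizing the sample average. To our knowledge, no exponent below $4$ was known for the evaluation complexity of the general class, even in fixed dimension.

Our contributions are as follows.

- We introduce MISC, a variance-reduced method for weakly convex losses with uniformly bounded subgradients. Its cost is $\tilde O(d^{1/4}\epsilon^{-7/2})$ and is linear in $L\Delta$ (Theorem 1).
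- For sums of $n$ such losses with $n,d\le G^2/\epsilon^2$, its amortized cost per outer iteration grows only as $\sqrt n$, with the subproblem included.
- We prove that both exponents, $7/2$ and $1/4$, are optimal for (1), in the parameter range given in Theorem 2.

Several ingredients come from earlier work.

- Control variates and their nesting are due to Johnson and Zhang (2013) and Zhou et al. (2018). A binary-tree schedule appears in Arora et al. (2023).
- Our inner solver is continuous exponential weights (Hazan et al., 2007), with a surrogate loss in the spirit of van Erven and Koolen (2016).
- Lemma 2 is a martingale relative of $\ell_1$ subspace embeddings (Talagrand, 1990; Cohen and Peng, 2015). Its second part adapts the margin argument of Langford and Shawe-Taylor (2002).
- Hiding a descent path in low dimension goes back to Vavasis (1993); see also Bubeck and Mikulincer (2020).

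Section 2 presents the method and Section 3 states the results. The proofs are in Appendices A and B.

**Notations.** Norms are Euclidean, and $\mathbb B(c,R)$ is a closed ball. The letter $C$ denotes an absolute constant that may change from line to line. We write $\mathbb E_k$ for expectation given the history before step $k$.

## 2 Incremental Minimization with Stochastic Certificates

An algorithm may draw independent copies of $\xi$. One *evaluation* returns $f(y;\xi)$ and a vector $g(y;\xi)$, for a chosen point $y\in\Theta$ and any previously drawn $\xi$. Drawing is free and reveals nothing by itself. All maps are measurable.

**H1.** For every $\xi$, the loss $f(\cdot;\xi)$ is $G$-Lipschitz on $\Theta$. For all $u,y\in\Theta$, we have $\|g(y;\xi)\|\le G$ and
$$f(u;\xi)\ge f(y;\xi)+\langle g(y;\xi),u-y\rangle-\tfrac L2\|u-y\|^2.$$

**H2.** A point $\theta_0\in\Theta$ is given with $\mathcal L(\theta_0)-\inf_\Theta\mathcal L\le\Delta$.

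**Example: sampled surrogates.** Suppose a Lipschitz loss has, at each $y$, a convex surrogate whose error is $L$-smooth and vanishes at $y$ together with its gradient. A subgradient of that surrogate at $y$ satisfies the inequality in H1. Taking $\xi=(i,z)$ covers finite sums of expectations, such as reparametrized variational inference when its sampled losses satisfy H1. The law of $\xi$ must not depend on $\theta$, so posterior sampling in Monte Carlo EM is not covered.

For $\theta\in\Theta$, define
$$\hat\theta=\arg\min_{u\in\Theta}\{\mathcal L(u)+L\|u-\theta\|^2\}.$$
As is standard, $\theta$ is *$\epsilon$-stationary* if $2L\|\theta-\hat\theta\|\le\epsilon$. In that case $\mathcal L'(\hat\theta;u-\hat\theta)\ge-\epsilon\|u-\hat\theta\|$ for all $u\in\Theta$, which is the directional-derivative criterion used for MISSO. Set
$$B=G/\epsilon,\qquad K=L\Delta/\epsilon^2,\qquad \Lambda=\log\big(B(K+1)/\delta\big),$$
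where $\delta$ is a failure probability.

In the rest of this section and in Appendix A, we rescale the variable and the losses so that $L=1$ and $\epsilon=2$. Then $G=2B$ and $\Delta=4K$, and the goal is $\|\theta-\hat\theta\|\le1$.

### 2.1 Certificates

Write $\bar g(y)=\mathbb E[g(y;\xi)]$ and define
$$\Gamma_\theta(u)=\mathcal L(u)+\|u-\theta\|^2-\mathcal L(\hat\theta)-\|\hat\theta-\theta\|^2,$$
$$P_\theta(y,u)=\langle\bar g(y)+2(y-\theta),\,y-u\rangle+\Gamma_\theta(u).$$
The gap $\Gamma_\theta$ is $1$-strongly convex on $\Theta$, so $\Gamma_\theta(u)\ge\frac12\|u-\hat\theta\|^2$.

A finitely supported probability measure $\mu$ on $\Theta$ is a *certificate at $\theta$* if its mean lies within $0.1$ of $\hat\theta$ and
$$\mathbb E_{Y\sim\mu}[P_\theta(Y,u)]\le1+2\Gamma_\theta(u)\qquad\text{for all }u\in\Theta.\tag{2}$$

A certificate supplies a control variate $g(Y;\xi)$ for any new draw $\xi$, at the price of one evaluation. Two such control variates may differ by order $G$ in norm. Lemma 3 shows that their difference is nevertheless small in mean absolute value along every segment joining two points of small gap. This property takes the place of smoothness.

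### 2.2 The MISC method

Fix absolute constants $c_0$ and $\beta$, small enough, and then $C_0$, large enough. Both subroutines below draw a fresh $\xi_k$ at step $k$ and return the uniform distribution on $y_1,\dots,y_N$.

**START$(\theta)$.** Let $S=\Theta\cap\mathbb B(\theta,G+1)$, $N=\lceil C_0G^2\Lambda\rceil$ and $y_1=\theta$. Iterate
$$v_k=g(y_k;\xi_k)+2(y_k-\theta),\qquad y_{k+1}=\mathrm{Proj}_S\big(y_k-v_k/(\beta k)\big).$$

**UPDATE$(\theta,\mu,m)$.** Let $c$ be the mean of $\mu$ and $S=\Theta\cap\mathbb B(c,3)$. Set $N=\lceil C_0G\sqrt d\,\Lambda\rceil$ and $\eta=c_0\beta\sqrt d/(10G)$. Let $y_k$ be the mean of the density on $S$ proportional to
$$\exp\Big(-\tfrac d2\|u-c\|^2-\eta\sum_{l<k}\big[\langle v_l,u-y_l\rangle+\beta|\langle v_l,u-y_l\rangle|\big]\Big).\tag{3}$$
Draw $Y_k\sim\mu$ and set
$$v_k=g(y_k;\xi_k)-g(Y_k;\xi_k)+m+2(y_k-\theta).$$
The density (3) is explicit and log-concave, so computing $y_k$ requires no evaluations.

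Put $n_*=G^2$. Let $J$ be the power of two satisfying $J^2\le\max\{1,n_*/(G\sqrt d)\}<4J^2$. For each power of two $j\le J$, set
$$N_j=\lceil C_0G\sqrt d\,\Lambda\,j^{3/2}J^{1/2}\rceil.$$

**Algorithm 1 (MISC).** Set $\mu_0=\mathrm{START}(\theta_0)$. For $t=0,1,\dots,\lfloor8K\rfloor$:

1. Let $c_t$ be the mean of $\mu_t$. If $\|c_t-\theta_t\|\le0.9$, return $\theta_t$.
2. Set $\theta_{t+1}=\theta_t+\frac12(c_t-\theta_t)/\|c_t-\theta_t\|$.
3. If $J$ divides $t$, let $m_t$ be the average of $N_J$ independent copies of $g(Y;\xi)$, with $Y\sim\mu_t$.
4. Otherwise, let $j$ be the largest power of two dividing $t$. Obtain $m_t$ by adding to $m_{t-j}$ the average of $N_j$ independent copies of $g(Y;\xi)-g(Y';\xi)$, with $Y\sim\mu_t$ and $Y'\sim\mu_{t-j}$.
5. Set $\mu_{t+1}=\mathrm{UPDATE}(\theta_{t+1},\mu_t,m_t)$.

If the loop ends without returning, output $\theta_0$. If $d>G^2$, replace lines 3–5 by $\mu_{t+1}=\mathrm{START}(\theta_{t+1})$.

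For a finite sum, $\xi$ is uniform on $\{1,\dots,n\}$ and indices can be chosen. The *finite-sum variant* takes $n_*=n$, rounds $N_J$ up to a multiple of $n$, and cycles through the indices in line 3.

## 3 Convergence Analysis

**Theorem 1.** *Assume H1 and H2, and let $B\ge2$ and $\delta\in(0,1/2)$.*

*(i) With probability at least $1-\delta$, MISC returns an $\epsilon$-stationary point. It evaluates each draw at most twice, and its total number of evaluations is at most*
$$C\Lambda\big(B^2+KB^{3/2}\min\{d,B^2\}^{1/4}\big).$$

*(ii) For a finite sum with $n,d\le B^2$, the finite-sum variant has the same success probability and makes at most*
$$C\Lambda\big(B^2+K(\sqrt d\,B+d^{1/4}\sqrt{nB})\big)$$
*evaluations.*

**Iteration complexity.** MISC takes $O(K+1)$ outer steps. In (ii), once $n\gg\sqrt d\,B\Lambda^2$, their amortized cost is less than one pass over the data.

**Sample complexity.** Up to logarithms, (i) improves the usual term $KB^2$ by the factor $(B^2/d)^{1/4}$ when $d\le B^2$. The exponents come from the following balance. A certificate that is $j$ steps old has gap of order $j^2$, so correcting its mean takes about $\sqrt d\,Bj^2$ draws. Estimating that mean afresh takes about $B^2$ draws. The two costs meet at $J\approx B^{1/2}d^{-1/4}$, which gives $B^2/J$ evaluations per step.

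The next theorem shows that this balance cannot be improved.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that*
$$B\ge3,\qquad(\log B)^C\le K\le B^2,\qquad d\ge C\log^2B.$$
*Then there is a compact convex set $\Theta\subset\mathbb R^d$ such that any randomized algorithm that finds an $\epsilon$-stationary point with probability at least $1/2$, on every instance on $\Theta$ satisfying H1 and H2, requires*
$$(\log B)^{-C}\big(B^2+KB^{3/2}\min\{d,B^2\}^{1/4}\big)$$
*evaluations in the worst case. This holds even if draws may be reused without limit and each evaluation reveals the sampled loss on an infinitesimal neighbourhood of the query.*

Fix $L,G,\Delta$ with $L\Delta\le G^2$. Taking $d$ polylogarithmic in $1/\epsilon$ rules out every bound of the form $\mathrm{poly}(d)\,\epsilon^{-a}$ with $a<7/2$. Taking $d\approx B^2$ rules out every bound $d^b\epsilon^{-7/2}$ with $b<1/4$.

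## 4 Conclusion

In the range of Theorem 2, the evaluation complexity of (1) under H1 and H2 is determined up to logarithmic factors. Weak convexity and bounded subgradients suffice for variance reduction below dimension $G^2/\epsilon^2$, but they do not give the smooth rate $\epsilon^{-3}$. We have not analysed the arithmetic cost of approximating the means in (3), and we do not claim that the finite-sum bound is optimal.

## A Proof of Theorem 1

### A.1 Regret and concentration

Let $S\subseteq\mathbb B(c,3)$ be a convex body, and let $\pi_0$ be the probability measure on $S$ with density proportional to $e^{-d\|u-c\|^2/2}$. For a convex function $H$, let $\pi\propto e^{-H}\pi_0$ have mean $p$. Write $\sigma(v)$ for the standard deviation of $\langle v,u\rangle$ under $\pi$. We use three facts.

**(F1)** We have $\sigma(v)\le\|v\|/\sqrt d$ (Brascamp and Lieb, 1976).

**(F2)** The variable $X=\langle v,u-p\rangle$ is log-concave, so $\mathbb P(|X|>t\sigma(v))\le e^{1-t}$ (Lovász and Vempala, 2007). Hölder's inequality then gives $\sigma(v)\le C\,\mathbb E|X|$. Moreover, if $\sigma(v)\le1/4$ and $|X'|\le2|X|$, Taylor's formula gives
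$$\mathbb Ee^{X'}\le1+\mathbb EX'+C\sigma(v)^2.$$

**(F3)** If $H$ is $A$-Lipschitz, then for every $u\in S$,
$$-H(u)\le\log\mathbb E_{\pi_0}e^{-H}+Cd\log(2+A).$$
To see this, restrict the integral to $(1-\tau)u+\tau S$. This gives $\mathbb E_{\pi_0}e^{-H}\ge\tau^de^{-H(u)-6\tau A-9d/2}$. Now take $\tau=1/(1+A)$.

**Lemma 1.** *Let $N\ge2$, $b\in(0,1]$, $\|v_k\|\le W$ and $\eta=c_0b\sqrt d/W$. Define $y_k$ by (3) with $b$ in place of $\beta$. Then, for all $u\in S$,*
$$\sum_{k\le N}\langle v_k,y_k-u\rangle\le b\sum_{k\le N}|\langle v_k,y_k-u\rangle|+Cb^{-1}W\sqrt d\log(Nd).$$

*Proof.* Under the $k$th density, $X=\eta\langle v_k,u-y_k\rangle$ is centred. By (F1), its standard deviation $s$ is at most $c_0b$. By (F2),
$$\mathbb Ee^{-X-b|X|}\le1-bs/C+Cs^2\le1.$$
Hence the normalizing constant never increases. Apply (F3) to the total loss, which is $N\sqrt d$-Lipschitz, and divide by $\eta$. ∎

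**Lemma 2.** *Let $w_1,\dots,w_N\in\mathbb R^d$ be adapted, with $\|w_k\|\le W$ and $N\ge2$. Fix $b\in(0,1]$ and $\zeta\in(0,1)$, and put*
$$Q(h)=\sum_k\mathbb E_k|\langle w_k,h\rangle|,\qquad \lambda=\log(Nd/\zeta).$$
*With probability at least $1-\zeta$, simultaneously for all $h\in\mathbb R^d$,*
$$\Big|\sum_k\langle w_k-\mathbb E_kw_k,h\rangle\Big|\le bQ(h)+Cb^{-1}W\sqrt d\,\lambda\|h\|,\tag{4}$$
$$\sum_k|\langle w_k,h\rangle|\le CQ(h)+CW\sqrt d\,\lambda\|h\|.\tag{5}$$

*Proof.* By homogeneity, it suffices to consider $h\in S=\mathbb B(0,1)$. We take $c=0$.

*Proof of (4).* Let $n_k=w_k-\mathbb E_kw_k$, $q_k(h)=\mathbb E_k|\langle w_k,h\rangle|$ and $\eta=c_0b\sqrt d/W$. Define
$$H_k(h)=\eta\sum_{l\le k}\big(bq_l(h)-\langle n_l,h\rangle\big),\qquad Z_k=\mathbb E_{\pi_0}e^{-H_k}.$$
The measure $\pi_k\propto e^{-H_{k-1}-\eta bq_k}\pi_0$ is predictable and log-concave. Denote its mean by $p_k$ and its standard deviations by $\sigma_k(\cdot)$, and put $A_k=\mathbb E_{\pi_k}q_k$. Then
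$$\frac{Z_k}{Z_{k-1}}=\frac{\mathbb E_{\pi_k}e^{\eta\langle n_k,h\rangle}}{\mathbb E_{\pi_k}e^{\eta bq_k(h)}}.$$
By (F1), $\eta\sigma_k(n_k)\le2c_0b$. Applying (F2) to the numerator and Jensen's inequality to the denominator yields
$$\log(Z_k/Z_{k-1})\le\eta(X_k-bA_k),\qquad X_k:=\langle n_k,p_k\rangle+Cc_0b\,\sigma_k(n_k).$$

We have $\mathbb E_k|\langle n_k,p_k\rangle|\le2q_k(p_k)\le2A_k$. By (F2), we also have $\mathbb E_k\sigma_k(n_k)\le2\mathbb E_k\sigma_k(w_k)\le CA_k$. For $c_0$ small, it follows that
$$|X_k|\le C_1W,\qquad \mathbb E_k|X_k|\le C_1A_k,\qquad \mathbb E_kX_k\le bA_k/2,$$
with an absolute constant $C_1\ge1$.

Let $\kappa=b/(2C_1^2W)$. The inequality $e^x\le1+x+x^2$, valid for $x\le1$, gives $\mathbb E_ke^{\kappa X_k}\le e^{\kappa bA_k}$. By Markov's inequality, with probability at least $1-\zeta/2$,
$$\log Z_N\le\eta\kappa^{-1}\log(2/\zeta).$$
The function $H_N$ is convex and $N\sqrt d$-Lipschitz. Applying (F3) at $h$ and at $-h$, and dividing by $\eta$, proves (4).

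*Proof of (5).* Fix $\alpha\in\{2^{-i}W:0\le i\le\lceil\log_2N\rceil\}$, and let $I_k(h')=\mathbf 1\{|\langle w_k,h'\rangle|>\alpha\}$. For each fixed $h'$,
$$\mathbb E\exp\sum_k\big(I_k(h')-2\mathbb E_kI_k(h')\big)\le1.$$
Put $s=\alpha/(4W\sqrt{\log(2N)})$. Consider the prior $\nu_0=\mathcal N(0,(s^2+1/d)I)$ and the measures $\nu_h=\mathcal N(h,s^2I)$. For $\|h\|\le1$,
$$\mathrm{KL}(\nu_h\|\nu_0)\le\tfrac d2\log\big(1+1/(ds^2)\big)=:D_\alpha.$$
Also, $\nu_h(|\langle w,h'-h\rangle|>\alpha/2)\le1/N$ whenever $\|w\|\le W$.

Integrate the exponential bound over $\nu_0$, and apply Markov's inequality and the Donsker–Varadhan inequality. Take a union bound over $\alpha$. With probability at least $1-\zeta/2$, for all $h\in S$ and all $\alpha$,
$$\sum_k\mathbf 1\{|\langle w_k,h\rangle|>\tfrac32\alpha\}\le2\sum_k\mathbb P_k\big(|\langle w_k,h\rangle|>\tfrac12\alpha\big)+D_\alpha+C\lambda.$$
Multiply by $\alpha$ and sum. For $|x|\le W$,
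$$|x|\le3\sum_\alpha\alpha\mathbf 1\{|x|>\tfrac32\alpha\}+\frac{3W}N,\qquad \sum_\alpha\alpha\mathbf 1\{|x|>\tfrac12\alpha\}\le4|x|.$$
Finally, $\sum_\alpha\alpha D_\alpha\le CW\sqrt{d\log(2N)}$, because $\sum_{i\in\mathbb Z}2^i\log(1+4^{-i})<\infty$. This proves (5). ∎

### A.2 Properties of certificates

Define the linearization error
$$\mathcal E(u;y,\xi)=f(u;\xi)-f(y;\xi)-\langle g(y;\xi),u-y\rangle.$$

**Lemma 3.** *Let $\theta,\theta',u,v,y\in\Theta$, with $\|\theta-\theta'\|\le a$.*

*(a) We have $\|\theta-\hat\theta\|\le G$, $\|\hat\theta-\hat\theta'\|\le2a$, and $\Gamma_{\theta'}(u)\le2\Gamma_\theta(u)+4a^2$.*

*(b) We have $\mathbb E|\mathcal E(u;y,\xi)|+\Gamma_\theta(y)\le P_\theta(y,u)$.*

*(c) If $Y$ is drawn from a certificate at $\theta'$, then $\mathbb E|\mathcal E(u;Y,\xi)|\le1+8a^2+4\Gamma_\theta(u)$.*

*(d) If $Y,Y'$ are drawn from certificates at points within distance $j\ge1$ of $\theta$, then*
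$$\mathbb E|\langle g(Y;\xi)-g(Y';\xi),u-v\rangle|\le36j^2\big(1+\Gamma_\theta(u)+\Gamma_\theta(v)\big).$$

*Proof.* (a) The first bound follows from $\mathcal L(\hat\theta)+\|\hat\theta-\theta\|^2\le\mathcal L(\theta)$. Next,
$$\Gamma_{\theta'}(u)=\Gamma_\theta(u)-\Gamma_\theta(\hat\theta')+2\langle\theta-\theta',u-\hat\theta'\rangle.$$
Taking $u=\hat\theta$ and using strong convexity gives the second bound. For the third, bound the inner-product term by
$$\tfrac12\|u-\hat\theta\|^2+\tfrac12\|\hat\theta-\hat\theta'\|^2+4a^2\le\Gamma_\theta(u)+\Gamma_\theta(\hat\theta')+4a^2.$$

(b) H1 gives $|\mathcal E|\le\mathcal E+\|u-y\|^2$. The expectation of the right side equals $P_\theta(y,u)-\Gamma_\theta(y)$.

(c) Apply (b) at $\theta'$, then (2), then (a).

(d) The inner product equals
$$\mathcal E(u;Y',\xi)-\mathcal E(v;Y',\xi)-\mathcal E(u;Y,\xi)+\mathcal E(v;Y,\xi).$$
Apply (c) to each term. ∎

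For points $y_1,\dots,y_N$, write $\bar P(u)=N^{-1}\sum_kP_\theta(y_k,u)$.

**Lemma 4.** *Suppose that, for all $u\in\Theta\cap\mathbb B(\hat\theta,1)$,*
$$\bar P(u)-\Gamma_\theta(u)\le\tfrac1{400}\big(1+\Gamma_\theta(u)+\bar P(u)\big).\tag{6}$$
*Then the uniform distribution on the $y_k$ is a certificate at $\theta$.*

*Proof.* The function $A=\bar P-\Gamma_\theta$ is affine. By (6), $A\le(1+2\Gamma_\theta)/200$ on $\Theta\cap\mathbb B(\hat\theta,1)$. If $\bar y$ is the mean of the $y_k$, Lemma 3(b) gives
$$0\le\tfrac12\|\bar y-\hat\theta\|^2\le A(\hat\theta)\le1/200.$$
Hence $\|\bar y-\hat\theta\|\le0.1$.

Now let $u\in\Theta$ with $R=\|u-\hat\theta\|>1$, and put $u'=\hat\theta+(u-\hat\theta)/R$. Since $A(\hat\theta)\ge0$ and $\Gamma_\theta$ is convex,
$$A(u)\le RA(u')\le\frac{R+2\Gamma_\theta(u)}{200}\le\Gamma_\theta(u).$$
The last step uses $R\le R^2\le2\Gamma_\theta(u)$. Thus (2) holds everywhere. ∎

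### A.3 The subroutines

Set $\zeta=\delta/(20(K+1))$. All logarithmic factors arising below are at most $C\Lambda$.

**Lemma 5.** *With probability at least $1-\zeta$, START$(\theta)$ returns a certificate at $\theta$.*

*Proof.* By Lemma 3(a), $S$ contains $\Theta\cap\mathbb B(\hat\theta,1)$. Since $\|v_k\|\le4G$, telescoping the projection inequality gives, for $u\in S$,
$$\sum_k\langle v_k,y_k-u\rangle\le\frac\beta2\sum_k\|y_k-u\|^2+\frac{8G^2(1+\log N)}\beta.$$
Let $n_k=\bar g(y_k)-g(y_k;\xi_k)$. We apply Hoeffding's exponential supermartingale and its Hilbert-space version (Pinelis, 1994). With probability at least $1-\zeta$,
$$\sum_k\langle n_k,y_k-\hat\theta\rangle\le\beta\sum_k\|y_k-\hat\theta\|^2+\frac{CG^2\Lambda}\beta,\qquad \Big\|\sum_kn_k\Big\|\le CG\sqrt{N\Lambda}.$$

Now $\bar P(u)-\Gamma_\theta(u)=N^{-1}\sum_k\langle v_k+n_k,y_k-u\rangle$. Moreover, $\|y_k-\hat\theta\|^2\le2P_\theta(y_k,u)$ and $\|u-\hat\theta\|^2\le2\Gamma_\theta(u)$. For $C_0$ large, these bounds give
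$$\bar P(u)-\Gamma_\theta(u)\le C\beta\big(1+\Gamma_\theta(u)+\bar P(u)\big).$$
This implies (6) when $\beta$ is small. ∎

**Lemma 6.** *Let $\mu$ be a certificate at a point within distance $1/2$ of $\theta$, and put $\bar m=\mathbb E_{Y\sim\mu}\bar g(Y)$. Suppose $\|m\|\le2G$ and*
$$|\langle m-\bar m,u-v\rangle|\le300\beta\big(1+\Gamma_\theta(u)+\Gamma_\theta(v)\big)\quad\text{for all }u,v\in\Theta.\tag{7}$$
*Then, with probability at least $1-\zeta$, UPDATE$(\theta,\mu,m)$ returns a certificate at $\theta$.*

*Proof.* Lemma 3(a) gives $\|c-\hat\theta\|\le1.1$. Thus $S$ contains $\Theta\cap\mathbb B(\hat\theta,1)$, and $\|v_k\|\le10G$.

For $u\in S$, put $r_k(u)=\langle v_k,y_k-u\rangle$. This is the inner product of the adapted vector $(v_k,\langle v_k,y_k-c\rangle)\in\mathbb R^{d+1}$ with $(c-u,1)$. Their norms are at most $40G$ and $4$. Apply Lemma 2 to these vectors with $b=\beta$, and combine (4), Lemma 1 and (5), in that order. With probability at least $1-\zeta$, for all $u\in S$,
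$$\sum_k\mathbb E_kr_k(u)\le C\beta\sum_k\mathbb E_k|r_k(u)|+C\beta^{-1}G\sqrt d\,\Lambda.\tag{8}$$

Abbreviate $P_k=P_\theta(y_k,u)$, so that $P_k\ge\Gamma_\theta(y_k)\ge0$. Then
$$\mathbb E_kr_k(u)=P_k-\Gamma_\theta(u)+\langle m-\bar m,y_k-u\rangle.\tag{9}$$
The random part of $r_k(u)$ is
$$\langle g(y_k;\xi_k)-g(Y_k;\xi_k),y_k-u\rangle=\mathcal E(u;y_k,\xi_k)-\mathcal E(u;Y_k,\xi_k)+\mathcal E(y_k;Y_k,\xi_k).$$
By Lemma 3(b,c), its conditional mean absolute value is at most $C(1+\Gamma_\theta(u)+P_k)$. Together with (7) and (9), this gives
$$\mathbb E_k|r_k(u)|\le C\big(1+\Gamma_\theta(u)+P_k\big).$$
Substitute this bound and (9) into (8), use (7) again, and divide by $N$. The result is (6), for $\beta$ small and $C_0$ large. ∎

### A.4 Completion of the proof

**Accuracy of the means.** Assume $d\le G^2$, and suppose that $\mu_0,\dots,\mu_t$ are certificates. Unrolling line 4 writes $m_t$ as one estimate from line 3 plus at most one correction of each lag $j<J$. The two certificates in the lag-$j$ correction have indices in $(t-2j,t]$. Their base points are therefore within distance $j$ of $\theta_{t+1}$.

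Put $\alpha_j=\beta(j/J)^{1/4}$ and $b_j=\alpha_j/j^2$. Our batch sizes satisfy $N_j\ge CG\sqrt d\,\Lambda/(\alpha_jb_j)$. By (4), except with probability $\zeta$, the error $z$ of a lag-$j$ correction satisfies
$$|\langle z,h\rangle|\le\alpha_j\|h\|+b_j\,\mathbb E|\langle g(Y;\xi)-g(Y';\xi),h\rangle|\quad\text{for all }h.\tag{10}$$
This holds for all $h$ at once, so it does not matter that later iterates depend on the batch.

In line 3 we have $N_J\ge C_0G^2\Lambda/4$. Except with probability $\zeta$, the error there has norm at most $\beta=\alpha_J$, so it too satisfies (10).

For the finite-sum variant of line 3, apply (4) to $w_k=g(Y_k;i_k)-\mathbb E_Yg(Y;i_k)$. Complete cycles remove the error due to index sampling. Jensen's inequality then gives (10) with $j=J$, where $Y,Y'$ are independent draws from the same certificate. Its base point is within distance $J$ of $\theta_{t+1}$.

Write $\Gamma=\Gamma_{\theta_{t+1}}$, and note that $\|u-v\|\le1+\Gamma(u)+\Gamma(v)$. By Lemma 3(d), for $h=u-v$ the right side of (10) is at most $37\alpha_j(1+\Gamma(u)+\Gamma(v))$. Since $\sum_j\alpha_j\le7\beta$, condition (7) follows. Inequality (10) also gives $\|z\|\le\alpha_j+2Gb_j$, so $\|m_t\|\le2G$.

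Lemmas 5 and 6, induction and a union bound show that all the $\mu_t$ are certificates with probability at least $1-\delta$. When $d>G^2$, Lemma 5 alone gives this conclusion.

**Termination.** On that event, a point returned in line 1 satisfies $\|\theta_t-\hat\theta_t\|\le1$. Let $\phi(\theta)=\mathcal L(\hat\theta)+\|\hat\theta-\theta\|^2$. If line 2 is executed with unit direction $e$, then $\theta_{t+1}\in\Theta$ and $\langle\hat\theta_t-\theta_t,e\rangle\ge0.8$. Therefore
$$\phi(\theta_{t+1})\le\mathcal L(\hat\theta_t)+\|\hat\theta_t-\theta_{t+1}\|^2\le\phi(\theta_t)-0.8+0.25.$$
Since $\phi(\theta_0)-\inf\phi\le4K$, this happens at most $8K$ times. The algorithm thus returns in line 1.

**Cost.** Lag $j<J$ occurs at most $8K/j$ times, and line 3 occurs at most $1+8K/J$ times. Also,
$$\sum_{j\le J}N_j/j\le CG\sqrt d\,\Lambda J.$$
Including both subroutines, the total cost is at most
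$$C\Lambda\big(G^2+G\sqrt d\,J^2+KG\sqrt d\,J\big).$$
For $n_*,d\le G^2$, we have $G\sqrt d\,J^2\le G^2$ and $G\sqrt d\,J\le G\sqrt d+d^{1/4}\sqrt{Gn_*}$. Taking $n_*=G^2$ gives (i), and taking $n_*=n$ gives (ii). For $d>G^2$, the cost is at most $C(K+1)G^2\Lambda$, which completes (i). ∎

## B Proof of Theorem 2

We build a smooth maze whose exit can be reached only by finding many secret unit vectors. Each secret at the bottom of the maze is the mean of a noisy gradient. A weakly convex term replaces this noise by independent noise after every stretch of length about $J$.

### B.1 Parameters

Let $\Pi=C_2^{\lceil\log_2\log_2B^2\rceil}$, where $C_2$ is a large absolute constant. Thus $\Pi$ is at most a fixed power of $\log B$. Put $d_*=\min\{d,B^2\}$, and let $E$ be the largest power of two not exceeding $K/(1600\Pi^2)$. Set
$$\sigma=\frac B{40\Pi},\qquad r=\lceil\log_2\log_2E\rceil,\qquad D=\lfloor d_*/2^{r+2}\rfloor.$$
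The hypotheses allow us to assume that $B$ is large, $E\ge4$, $\sigma^2\ge2000$ and $D\ge2400\log B$.

In this appendix, $J$ is the smallest power of two such that
$$\tau:=J^2/64\ge1+6\sigma\sqrt{(\log B)/D}.$$
In particular, $J\le(\log B)^CB^{1/2}d_*^{-1/4}$. Define
$$E_0=2,\qquad E_\ell=\min\{E_{\ell-1}^2,E\},\qquad M_\ell=\frac{\max\{E_\ell,J\}}{\max\{E_{\ell-1},J\}}\quad(1\le\ell\le r).$$
The $M_\ell$ are integers, $E_r=E$, and
$$M_\ell\le E_\ell/E_{\ell-1},\qquad \prod_\ell M_\ell=\max\{1,E/J\}.$$
If $M_\ell>1$, then $E_\ell/M_\ell\ge J$.

### B.2 The maze

Fix smooth nondecreasing functions $\psi,\chi,\omega:\mathbb R\to[0,1]$. They rise from $0$ to $1$ on $[\frac14,\frac12]$, $[\frac12,\frac34]$ and $[0.9,1]$, respectively. Fix also smooth $\alpha,\varphi:\mathbb R\to[0,1]$ with these properties:

- $\alpha$ is supported in $(-1,1)$ and equals $1$ on $[-\frac34,\frac34]$;
- $\varphi$ is supported in $(-\frac34,\frac34)$ and $\sum_{k\in\mathbb Z}\varphi(s-k)=1$.

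All *keys* below are independent and uniform on $\{\pm D^{-1/2}\}^D$.

A maze of level $0$, or *leaf*, has a key $e$, a variable $y$ in the unit ball of $\mathbb R^D$, and the value $h=\chi(\langle e,y\rangle)$.

A maze of level $\ell\ge1$ has $M=M_\ell$ keys $e_1,\dots,e_M$ and $M$ independent children of level $\ell-1$. Its variables are:

- a clock $T\in[0,E_\ell]$;
- two vectors $v_0,v_1\in\mathbb B(0,E_{\ell-1})\subset\mathbb R^D$;
- two copies $z_0,z_1$ of the variables of a maze of level $\ell-1$.

Let $h_k$ be the value of child $k$ at $z_{k\bmod2}$. For $1\le k\le M$, put
$$s=\frac{MT}{E_\ell},\qquad t_k=\frac{\langle e_k,v_{k\bmod2}\rangle}{E_{\ell-1}},\qquad a_k=1+h_k+\omega(h_k)(1+t_k).$$
Set $t_0=1$ and $a_0=0$. With sums over $0\le k\le M$, define
$$V=\sum_k\alpha(s-k)\psi(t_k),\qquad A=\sum_k\alpha(s-k)a_k,$$
$$h=\frac sM\Big(2\sum_k\varphi(s-k)\chi(t_k)-1\Big)+\gamma\frac{E_{\ell-1}}{E_\ell}VA.\tag{11}$$
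Here $\gamma\le1/400$ is a small absolute constant.

Near any point, at most one index of each parity contributes to (11). By induction, $h\in[-1,2]$, $0\le VA\le20$, and $h$ is nondecreasing in every $t_k$ and $h_k$. Writing $y$ for all the leaf variables together, we also have
$$\|\nabla h\|^2+\|\nabla^2h\|\le C^{\ell+1}/E_\ell,\qquad \|\nabla_yh\|\le C^{\ell+1}/E_\ell.\tag{12}$$
Indeed, the gradients of $s$ and $t_k$ have norm at most $1/E_{\ell-1}\le E_\ell^{-1/2}$. The first term of (11) has bounded first and second derivatives in $(s,t_k)$. The second term is $E_{\ell-1}/E_\ell$ times a function with bounded first and second derivatives in $(s,t_k,h_k)$. The chain rule now gives (12).

Call a leaf *centred* at a point if $|s-k|\le3/4$ at each of its ancestors, where $k$ indexes the child containing that leaf. A leaf is centred in itself.

**Lemma 7.** *Suppose that $h<1$ and that every centred leaf has $\langle e,y\rangle\ge3/4$. Then there is a feasible unit direction, moving no leaf variable, along which $h$ has derivative at least $c^\ell/E_\ell$. Here $c>0$ is absolute.*

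*Proof.* At level $0$ the hypotheses cannot both hold. At level $\ell$, let $I=\{k\in\{0,\dots,M\}:|s-k|\le3/4\}$. For $\gamma$ small, the $s$-derivative of the second term of (11) has absolute value at most $1/(2M)$.

Suppose first that $\chi(t_k)=0$ for all $k\in I$. Then $0\notin I$, so $s>0$. The first term has $s$-derivative $-1/M$, so decreasing $T$ gives slope at least $1/(2E_\ell)$.

Otherwise $V\ge1$, and one of the following cases holds.

1. Some $k\in I\setminus\{0\}$ has $h_k<1$. Apply the induction hypothesis to that child and use $\partial h/\partial h_k\ge\gamma E_{\ell-1}/E_\ell$. The resulting slope is at least $\gamma c^{\ell-1}/E_\ell$.
2. Some $k\in I\setminus\{0\}$ has $h_k\ge1$ and $t_k<3/4$. Moving $v_{k\bmod2}$ towards $E_{\ell-1}e_k$ increases $t_k$ at rate at least $1/(8E_{\ell-1})$. The slope is at least $\gamma/(8E_\ell)$.
3. Every $k\in I$ has $\chi(t_k)=1$. The first term then equals $s/M$ and has $s$-derivative $1/M$. Since $h<1$, we have $s<M$. Increasing $T$ gives slope at least $1/(2E_\ell)$.

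Take $c=\gamma/8$. ∎

Suppose that some leaves have been declared *open*. Recursively, a maze is open if its first $\lceil M/2\rceil$ children are open. The key of an open leaf is *disclosed*. A key $e_k$ of a higher maze is disclosed if its children $1,\dots,k$ are all open. A point *touches* a key if the corresponding $t_k$, or $\langle e,y\rangle$, exceeds $1/5$.

**Lemma 8.** *Suppose a point touches no undisclosed key. Then replacing all undisclosed keys by zero leaves $h$ unchanged near that point. Moreover, $h\le0.8$ there unless the maze is open.*

*Proof.* Both claims are immediate for a leaf. At a higher level, assume them for the children, and let $e_1,\dots,e_m$ be the disclosed keys.

For $k>m$, both $\chi(t_k)$ and $\psi(t_k)$ vanish locally. Child $m+1$, if it exists, is not open, so $\omega(h_{m+1})$ vanishes locally. For $k\ge m+2$, the product $\alpha(s-k)V$ vanishes locally, because $\alpha(s-k)\ne0$ forces $s>m+1$. This removes all dependence on undisclosed keys.

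If the maze is not open, then $m\le(M-1)/2$. The first term of (11) is nonpositive unless $s\le m+3/4$. Thus
$$h\le(m+3/4)/M+20\gamma\le0.8.\qquad∎$$

From now on, $h$ denotes the maze of level $r$ and $\Theta$ denotes its domain. The dimension of $\Theta$ is at most $2^r(3D+1)\le d$; we pad with unused bounded coordinates. There are at most $E$ leaves and at most $B^3$ keys. Opening the root requires at least
$$\prod_\ell\lceil M_\ell/2\rceil\ge2^{-r}\max\{1,E/J\}\tag{13}$$
open leaves.

### B.3 The sampled losses

A parity sequence $b\in\{0,1\}^r$ selects one leaf variable $y_b$ and the vector $T_b\in\mathbb R^r$ of clocks above it. These variables serve the leaves $k=(k_1,\dots,k_r)$ with $k_\ell\equiv b_\ell\pmod 2$. We ignore sequences serving no leaf.

For such a leaf, let $Q_k\subseteq\mathbb R^r$ be the closed box on which, for each $\ell$, the index $k_\ell$ is nearest to $M_\ell T_\ell/E_\ell$ among the indices of that parity in $\{1,\dots,M_\ell\}$. These boxes cover $\mathbb R^r$. Since $E_\ell/M_\ell\ge J$ whenever $M_\ell>1$, they have two properties.

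- Every point is at distance less than $J/4$ from at most $2^r$ boxes.
- If leaf $k$ is centred, then $T_b\in Q_k$, and all other boxes are at distance at least $J/4$ from $T_b$.

A draw $\xi$ consists of independent vectors $X_k\sim\mathcal N(e_k,\sigma^2I/D)$, one for each leaf, where $e_k$ now denotes the key of that leaf. Let $\tilde X_k$ be the projection of $X_k$ onto $\mathbb B(0,3\sigma)$. Define
$$\mathcal R_b=\max_{k\equiv b}\Big\{\max\{-\langle\tilde X_k,y_b\rangle,-\tau\}-\tfrac12\operatorname{dist}(T_b,Q_k)^2\Big\},$$
$$f(\theta;\xi)=-aE\,h(\theta)+\sum_b\mathcal R_b.\tag{14}$$
The constant $a\le C^r$ is chosen in Lemma 9. Take $g$ to be the least-norm Clarke subgradient of (14).

The following properties will be used.

**(R1)** The function $\mathcal R_b+\frac12\|T_b\|^2$ is convex on the whole space, being a maximum of convex functions.

**(R2)** We have $\mathcal R_b=0$ when $y_b=0$. Choosing a box that contains $T_b$ shows that $\mathbb E\mathcal R_b\ge-2$ and $\mathcal R_b\ge-\min\{\tau,3\sigma\}$ on $\Theta$.

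**(R3)** An active term has $\frac12\operatorname{dist}(T_b,Q_k)^2\le6\sigma$. Hence $\mathcal R_b$ is $7\sigma$-Lipschitz on $\Theta$.

**(R4)** A term with $\operatorname{dist}(T_b,Q_k)\ge J/4$ and $|\langle X_k,y_b\rangle|<\tau$ is less than $-\tau$. It is therefore locally inactive.

**(R5)** For a fixed $y$ in the unit ball, $\mathbb P(|\langle X_k,y\rangle|\ge\tau)\le B^{-12}$. Also $\mathbb P(X_k\ne\tilde X_k)\le B^{-12}$. Both are Gaussian tail bounds.

By (12) and (R1)–(R3), for $C_2$ large, H1 and H2 hold at $\theta_0=0$ with
$$L_0=\Pi,\qquad G_0=\Pi(\sqrt E+\sigma),\qquad \Delta_0=\Pi E.\tag{15}$$
Furthermore, $\|\nabla h\|\le\Pi$.

**Lemma 9.** *There is a choice of $a\le C^r$ for which every $(1/20)$-stationary point $\theta$ satisfies $h(\theta)>0.8$.*

*Proof.* We show that $h(\hat\theta)\ge1$. This suffices because $\|\theta-\hat\theta\|\le1/(40\Pi)$. All derivatives below are taken at $\hat\theta$, where $\mathcal L'(\hat\theta;u)\ge-\|u\|/20$ for every feasible direction $u$. They commute with expectation by dominated convergence.

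Suppose a centred leaf $k$ has $\langle e_k,y_b\rangle<3/4$. Move only $y_b$, in the direction $u=e_k-y_b$, which has norm at most $2$. No other leaf using $y_b$ influences $h$ locally, so monotonicity gives $h'(\hat\theta;u)\ge0$.

By (R4) and (R5), outside an event of probability $CB^{-10}$ we have $\mathcal R_b=-\langle X_k,y_b\rangle$ locally. The Cauchy–Schwarz inequality and (R3) then give
$$\mathcal L'(\hat\theta;u)\le-\langle e_k,u\rangle+C\sigma B^{-5}<-1/10.$$
This is a contradiction. Thus every centred leaf has $\langle e_k,y_b\rangle\ge3/4$.

Now suppose $h(\hat\theta)<1$, and let $w$ be the direction from Lemma 7. Let $y$ be the projection of $\hat\theta$ onto the leaf coordinates. For $q>0$, the direction $u=qw-y$ is feasible and $\|u\|\le q+2^r$. By Lemma 7 and (12), we can choose $q\le C^r$ so that
$$E\,h'(\hat\theta;u)\ge qc^r-2^rC^{r+1}\ge1.$$
All leaf variables vanish at $\hat\theta+u$. Properties (R1) and (R2) therefore give
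$$(\mathbb E\mathcal R_b)'(\hat\theta;u)\le2+q^2/2.$$
Choose $a=2^r(2+q^2/2)+q+2^r$. Then $\mathcal L'(\hat\theta;u)\le-\|u\|$, again a contradiction. ∎

### B.4 The information bound

Put $N_0=\lfloor\sigma^2/1000\rfloor$. Consider an algorithm making at most
$$Q<8^{-r}N_0\max\{1,E/J\}\tag{16}$$
evaluations. In particular, $Q\le B^4$. We run it against a simulated oracle.

At each evaluation and for each $b$, the simulator hands over the vectors $X_k$ of the queried draw whose boxes are at distance less than $J/4$ from $T_b$. This involves at most $4^r$ vectors. It answers using (14), with undisclosed keys replaced by zero and each maximum restricted to vectors already handed over for that draw.

After answering, the simulator declares a leaf open if $N_0$ distinct vectors of that leaf have been handed over. It then gives the algorithm all disclosed keys. By (13) and (16), the root never opens.

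We bound the probability that a query, or the output, touches an undisclosed key. Given the simulated history, undisclosed keys above level $0$ remain uniform.

For an unopened leaf, let $\Sigma$ be the sum of its vectors handed over so far. The likelihood of its key is proportional to $\exp(D\langle e,\Sigma\rangle/\sigma^2)$. Adaptive selection does not alter this likelihood. The posterior coordinates are thus independent, with means
$$D^{-1/2}\tanh(\sqrt D\,\Sigma_i/\sigma^2).$$
In particular, the posterior mean has norm at most $\|\Sigma\|/\sigma^2$.

Given the keys, successive newly handed vectors of a leaf are independent Gaussians. By a union bound, outside an event of probability $B^{-8}$, every sum of the first $m\le N_0$ vectors of any leaf has norm at most
$$m+2\sigma\sqrt m\le\sigma^2/10.$$
Whenever this bound holds for the current sums, Hoeffding's inequality shows that the next point touches a given undisclosed key with conditional probability at most $e^{-D/200}\le B^{-12}$.

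Likewise, given the history and the keys, a vector not yet handed over is independent of the query. By (R5), it violates $|\langle X_k,y_b\rangle|<\tau$ with probability at most $B^{-12}$.

Take a union bound over queries, keys and leaves. With probability at least $3/4$, neither kind of event ever occurs. On that event, Lemma 8 and (R4) show that every simulated answer agrees with the true loss near the query. The real and simulated runs then coincide, and the output has $h\le0.8$. By Lemma 9, it is not $(1/20)$-stationary. Averaging over the keys gives a fixed instance on which the algorithm fails with probability at least $3/4$.

Finally, replace $f(\theta;\xi)$ by $\kappa f(\theta/\rho;\xi)$, and $\Theta$ by $\rho\Theta$, where
$$\rho=20\epsilon\Pi/L,\qquad \kappa=400\epsilon^2\Pi/L.$$
The accuracy becomes $\epsilon$ and the weak convexity constant becomes $L$. By (15) and $K\le B^2$, the Lipschitz constant is at most $20\epsilon\Pi(\sqrt E+\sigma)\le G$. The initial gap is at most $400\epsilon^2\Pi^2E/L\le\Delta$.

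Since $8^r$ and $\Pi$ are bounded by powers of $\log B$, the threshold in (16) is at least
$$(\log B)^{-C}\big(B^2+KB^{3/2}d_*^{1/4}\big).\qquad∎$$
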